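# MULTI-CATEGORY SUPPORT VECTOR MACHINES, PERTURBATION AND THE COMPLEXITY OF THE SOLUTION PATH

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang and Shen compute the solution path of the $L_1$-norm multi-category support vector machine (L1MSVM) after slightly perturbing the sample. We ask whether perturbation makes this path as tractable as the binary one, and show that it does not. We construct $k$-class samples of polynomial size whose path has exponentially many joints after *every* inverse polynomial perturbation of the entire design matrix. The label predicted at a fixed input changes exponentially often, each time by a constant margin. Choosing the best tuning parameter in an interval is NP-hard with one validation point, and perturbation does not remove the hardness. Both results follow from a general theorem: the path can evaluate a piecewise linear program, using one class per step. With two classes, Gaussian noise makes the expected number of joints polynomial in the same range of tuning parameters.

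*Key words and phrases:* Hinge loss, $L_1$-norm, NP-hardness, parametric linear programming, smoothed analysis, tuning.

## 1. Introduction

L1MSVM combines the loss of Lee, Lin and Wahba (2004) with a bound $s$ on the $L_1$-norm of the coefficients. Wang and Shen (2006) gave an algorithm that follows its solution from joint to joint as $s$ grows, extending the binary algorithm of Zhu, Rosset, Hastie and Tibshirani (2003). They handle the complications caused by additional classes by randomly perturbing the constant column of the design matrix, and they report about $O(\min(n,p)k)$ joints in practice. Can perturbing the sample really remove the difference between two classes and many? We allow the perturbation to act on every column, not only the constant one.

Earlier work suggests that it can. Paths may have exponentially many joints in the worst case, both for the binary $L_2$-norm SVM (Gärtner, Jaggi and Maria (2012)) and for the lasso (Mairal and Yu (2012)). However, Gaussian noise of inverse polynomial size makes the complexity polynomial for the shadow-vertex method of parametric linear programming (Spielman and Teng (2004), Bach and Huiberts (2025)). It does the same for the lasso (Li and Singer (2018), Sharma (2026)). Li and Singer expected their approach to extend to SVMs. Sharma also obtains worst-case hardness results for parameter tuning.

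The closest negative results known to us keep part of the input exact. Black and Xue (2026) show that randomizing only the auxiliary objective of a parametric linear program is insufficient. Bach, Black, Huiberts and Kafer (2025) observe that the Klee–Minty cube withstands noise that preserves its zero entries.

We prove an exponential lower bound in which no entry of the design matrix is kept exact. The reason is specific to multi-category classification. All $k$ decision functions see the *same* perturbed observations, so some cancellations between classes stay exact under any perturbation. We use these cancellations to transmit exponentially small incentives through a chain of classes. The incentives cause changes of constant size in the classifier.

Section 2 gives the definitions. Section 3 contains the construction and its consequences for path following and tuning. Section 4 gives upper bounds, including the binary case, and Section 5 concludes. Proofs are in the Appendix.

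## 2. Methodology

Observation $i$ has label $y_i$ and row $x_i=(x_{i0},x_{i1},\dots,x_{ip})$. The last $p$ entries form its *input*, and $x_{i0}=1$ before perturbation. Class $c$ has coefficients $\theta_c=(b_c,w_c)$. A row $x$ is assigned to the class maximizing $x^T\theta_c$, and the *lead* of that class is the gap between the two largest scores. Put
$$\ell(\theta)=\sum_{i=1}^n\sum_{c\ne y_i}[x_i^T\theta_c+1]_+ .$$
L1MSVM solves
$$\min\ \ell(\theta)\quad\text{subject to}\quad \sum_c\|w_c\|_1\le s,\qquad \sum_c\theta_c=0. \tag{2.1}$$
Its penalized form is
$$\min\ \ell(\theta)+\lambda\sum_c\|w_c\|_1\quad\text{subject to}\quad \sum_c\theta_c=0. \tag{2.2}$$
On an interval where the solution $\hat\theta(s)$ of (2.1) is unique, it is continuous and piecewise linear.

### 2.1. Perturbations

A *$\delta$-perturbation* changes each $x_{ij}$, $0\le j\le p$, by at most $\delta$. The perturbation of Wang and Shen is $x_{i0}=1+\sigma u_i$ with $u_i\in[0,1]$, which is a $\sigma$-perturbation. Independent $N(0,\sigma^2)$ errors on all entries form a $\delta$-perturbation except with probability at most $2n(p+1)e^{-\delta^2/(2\sigma^2)}$.

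Throughout, $C$ denotes absolute constants, $\mathbf 1$ is a vector of ones, and $e_a$ is a unit coordinate vector.

### 2.2. Piecewise linear programs

A *program* of depth $K\ge1$ and width $r\ge1$ is a sequence of maps $T_0,\dots,T_{K-1}:\mathbb R^r\to\mathbb R^r$ of the form
$$T_t=(g_{t1}-g_{t0},\dots,g_{tr}-g_{t0}),\qquad g_{tj}=\max_m g_{tjm},$$
where the $g_{tjm}$ are affine. Let $G$ be the total number of these affine functions.

An *$\eta$-run with input $\tau$* is a sequence $z_0,\dots,z_K$ such that
$$\|z_0-\tau\mathbf 1\|_\infty\le\eta,\qquad \|z_{t+1}-T_t(z_t)\|_\infty\le\eta .$$
The program is *$\eta$-bounded* if all $\eta$-runs with $|\tau|\le1$ stay in $[-3/2,3/2]^r$. Let $L\ge2$ be an integer bounding $K$, $r$, $G$, $1/\eta$ and the absolute values of all coefficients of the $g_{tjm}$.

## 3. Solution Path

The first theorem says that the path runs any such program, with the tuning parameter as input.

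**Theorem 1.** *For every $\eta$-bounded program there is a sample with $k=K+3$ classes, named $0,\dots,K,A,B$, with $p=(K+1)(r+2)$ and $n\le 3G+p^C$, and there is a further row $x^*$, with the following properties. All inputs have $L_1$-norm at most one. Put $\delta=L^{-C}$ and*
$$s(\tau)=2p(10K+12+\tau),\qquad I=[s(-1),s(1)].$$
*For every $\delta$-perturbation and every $s=s(\tau)\in I$:*

*(a) Problem (2.1) has a unique solution, which also solves (2.2) for some $\lambda\in[1/2,2]$.*

*(b) Certain affine functions $z_t(s)$ of $\hat w_t(s)$, $0\le t\le K$, form an $\eta$-run with input $\tau$. These affine functions do not depend on the perturbation.*

*(c) The row $x^*$ is assigned to class $K$ if $z_{K,1}(s)\ge\eta$, and to class $K-1$ if $z_{K,1}(s)\le-\eta$. In both cases the lead is at least $|z_{K,1}(s)|/50$.*

*For a rational program, the sample is computable in time polynomial in $L$ and the length of the program's description.*

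Iterating a sawtooth map, as in Telgarsky (2016), now produces a long path.

**Theorem 2.** *For all $k\ge4$ and $q\ge2$ there is a $k$-class sample, with inputs in the unit $L_1$-ball, $p=3(k-2)$ and $n\le3kq+k^C$, such that the following holds after every $(kq)^{-C}$-perturbation. On $I$ the path is unique and has at least $q^{k-3}$ linear pieces. The label of a fixed input passes at least $q^{k-3}$ times from one class, leading by at least $1/100$, to another class, leading by at least $1/100$.*

With $q=2$, there are at least $2^{k-3}$ pieces, while $n$ and $1/\delta$ are polynomial in $k$. With $q\ge k^C$, there are at least $\{n/(4k)\}^{k-3}$ pieces. In both cases $\min(n,p)k=O(k^2)$.

### 3.1. Construction

We begin with the idea. Classes $0,\dots,K$, called *chain classes*, will have positive slopes and will incur loss on the same observations. Locally, their total loss and penalty therefore depend only on $\sum_t\theta_t$, however the data are perturbed. Classes $A$ and $B$ confine this sum to a plane. One coordinate $\tau$ of the plane is fixed by $s$, and the loss rewards an increase in the other coordinate $\rho$.

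The chain classes then act as producers sharing a stock of goods. Only class $t$ can produce the good $o^t$, because the observation enforcing $o^t\ge0$ has label $t$. Each unit of $o^{t+1}$ raises its output by about $\varepsilon$. To produce efficiently, it must pass the signal $T_t(z_t)$ to the next class. The price of $o^t$ is a product of $t$ factors near $\varepsilon$. Noise changes each factor slightly but adds nothing to the product.

The constants $\varepsilon,h,\mu^\circ,\delta$ are chosen in this order. Each is $L^{-C}$ for a sufficiently large $C$.

**Step 1. Coordinates.** Name the coordinates of $\xi\in\mathbb R^p$ by blocks $(d^t,u^t,o^t)\in\mathbb R\times\mathbb R^r\times\mathbb R$, $0\le t\le K$. Let $S_t$ consist of block $t$ together with $u^{t+1}$ and $o^{t+1}$. Terms with index $K+1$ are always omitted. Let $\Omega_t$ be the set of vectors supported on $S_t$ with
$$|d^t-1|,\ |o^t+2|,\ |o^{t+1}-1|\le 0.1,\qquad u^t,u^{t+1}\in[0,4]^r .$$
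Define the stock $E(\tau,\rho)\in\mathbb R^p$ by
$$d^t=1\ \ (t\ge0),\qquad (u^0,o^0)=((2+\tau)\mathbf 1,-2-\rho),\qquad (u^t,o^t)=(4\cdot\mathbf 1,-1)\ \ (t\ge1).$$
Slopes will be written as $w=Q\xi$, where
$$Q\xi=\xi+(\phi^T\xi)\mathbf 1,\qquad \phi^T\xi=10\sum_td^t+u^0_1-p^{-1}\mathbf 1^T\xi .$$
Then $Q^{-1}w=w-(\phi^Tw)\mathbf 1/(10K+11)$ and $\mathbf 1^TQ\xi=p(10\sum_td^t+u_1^0)$. The entries of $Q\xi$ are at least $2$ on every $\Omega_t$. The entries of $QE(\tau,\rho)$ lie in $[k,10k]$ when $|\tau|\le2$ and $|\rho|\le1$.

**Step 2. Inner points.** For $t<K$, write $z=u^t-2d^t\mathbf 1$, $z'=2d^t\mathbf 1-u^{t+1}$ and $z'_0=0$. Define the linear form
$$P_{tjm}(\xi)=g_{tjm}(z)-z'_j+\frac1{r+1}\sum_{i=1}^rz'_i ,$$
in which the constant term of $g_{tjm}$ is multiplied by $d^t$. For $t=K$, use a single form $P_{K01}=0$. With $M=L+2$, the *rules of stage $t$* are
$$R_{tjm}(\xi)=2d^t+o^t-\sum_{c\ne t,t+1}o^c+\varepsilon\Big\{o^{t+1}+M\mathbf 1^Tu^t-P_{tjm}(\xi)-\sum_{c\ne t}d^c-\sum_{c\ne t,t+1}\mathbf 1^Tu^c\Big\}. \tag{3.1}$$
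Their coefficients outside $S_t$ are at most $-\varepsilon$. Moreover,
$$R_{tjm}\ge1/2\quad\text{on }\Omega_c,\qquad c\ne t,t+1, \tag{3.2}$$
because the terms outside the braces total at least $0.8$ there.

For a linear form $R$, let $x[R]=(1,-hQ^{-T}\nabla R)$. Thus $x[R]^T(-1,Q\xi)+1=-hR(\xi)$. The *inner points* of the sample are:

- the anchor $x_\circ=(1,0)$, labelled $A$;
- a point $x[a]$ for each coordinate form $\xi_a$, labelled $t$ if $a=o^t$ and labelled $A$ otherwise;
- a point $x[R_{tjm}]$ for each rule, labelled $t+1$ if $t<K$ and labelled $A$ if $t=K$.

Choose $h$ so that the $L_1$-norms of their inputs total at most $1/20$.

**Step 3. Pins.** Put $W_A=QE(2,0)$, $W_B=QE(-2,0)$, and $f_a=e_a+e_{o^0}/(p-1)$. Add the following rows:

- the $p-1$ *pins of $A$*, namely $(1,kf_a/(W_A^Tf_a))$ for $a\ne o^0$, labelled $B$;
- the $p$ *pins of $B$*, namely $(1,ke_a/W_{B,a})$, labelled $A$.

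Their inputs are nonnegative, with $L_1$-norm in $[1/10,1]$. Note that $f_a^TQe_{o^0}=0$.

**Step 4. Ballast.** The remaining observations balance the optimality equations. For $c\in\{A,B\}$, let $\Pi_c$ be the sum of the pins of $c$, and let $\Gamma_c$ be the sum of the inner points not labelled $c$. Put $\iota=(0,\mathbf 1)$, $\alpha_A^\circ=1/(2p-2)$, $\alpha_B^\circ=1/(2p)$, and
$$J_c=(J_{c0},J_c')=\Pi_A+\Pi_B-\Gamma_c-\alpha_c^\circ\Pi_c+(\tfrac12-\mu^\circ)x_\circ+\mu^\circ x[o^0]+2\iota .$$
Here $J_{c0}$ is an integer between $-G$ and $2p$, and $\|J_c'\|_1\le p^C$.

Let $\psi=(1+\max_c\|J_c'\|_\infty)\mathbf 1$. For $c=A,B$, let $\psi_c=\psi-J_c'$, whose entries are at least one. For chain classes let
$$\psi_t=\frac{\psi}{K+1}+DQ^{-T}\Big\{(K+1)e_{d^t}-\sum_{c=0}^Ke_{d^c}\Big\}.$$
If $\xi\in\Omega_c$ with $c\neq t$, the second term has inner product $-Dd^c$ with $Q\xi$. Hence we can choose $D\le p^C$ so that
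$$\psi_t^TQ\xi\le-1\qquad(\xi\in\Omega_c,\ c\ne t). \tag{3.3}$$

Take an integer $N\le p^C$ exceeding $2p$ and every $20\|\psi_c\|_1$. Put $N_t=N$ for chain classes and $N_c=(K+1)N-J_{c0}\ge N$ for $c=A,B$. Give each class $c$ exactly $N_c$ copies of the row $(1,\psi_c/N_c)$. These *ballast* inputs have norm at most $1/20$. Their class sums $U_c=(N_c,\psi_c)$ satisfy
$$\sum_{t=0}^KU_t-U_c=J_c,\qquad c=A,B. \tag{3.4}$$
This completes the sample, and $n\le3G+p^C$.

**Remark A.** Theorem 2 does not contradict the smoothed analysis of linear programming. The linear program for (2.1) repeats each observation in $k-1$ constraints, so its entries are not perturbed independently.

**Remark B.** The oscillations in Theorem 2 are not caused by a choice among tied solutions. The solution is unique throughout $I$, so every exact algorithm returns the same path there.

### 3.2. Computational complexity

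Theorem 2 limits algorithms that visit all joints. The next result applies to any tuning algorithm. Encoding a hard search in a long path follows Disser and Skutella (2015). A noise-tolerant reduction is also used by Soltanalian (2026), for verification of neural networks.

**Theorem 3.** *From a 3-CNF formula one can compute in polynomial time a sample, an interval $I$, one validation observation, and an inverse polynomial $\delta>0$, such that the following holds for every $\delta$-perturbation. The path is unique on $I$, and its smallest validation error on $I$ is $0$ if the formula is satisfiable and $1$ otherwise.*

Thus even distinguishing validation error $0$ from $1$ is NP-hard. Suppose an algorithm solved this tuning problem on Gaussian-perturbed, suitably rounded data in expected time polynomial in the input size and $1/\sigma$. Applying it to the sample of Theorem 3 with inverse polynomial $\sigma$ would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

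## 4. Short Paths

We now determine some things that noise does control. In the *Gaussian model*, the entries $x_{ij}$, $j\ge1$, are independent $N(\bar x_{ij},\sigma^2)$ variables, with $|\bar x_{ij}|\le1$ and $0<\sigma\le1$. The labels and the entries $x_{i0}\in[1/2,2]$ are arbitrary. The model therefore applies with or without the perturbation of Wang and Shen. Fix $\gamma\in(0,1]$.

### 4.1. Length of the path

Wang and Shen display feature selection through the curves $v_j=\sum_c|\hat w_{c,j}|$. These curves are short for every $k$.

**Theorem 4.** *Consider the solutions of (2.2) with $\lambda\ge\gamma$.*

*(a) In the Gaussian model, $(v_1,\dots,v_p)$ almost surely traces a polygonal line. Its expected $L_1$-length is at most $n(k-1)p^2(1+2\sqrt n/\sigma)/\gamma$.*

*(b) For arbitrary data, replace the penalty norm by $\sum_{c,j}\omega_{c,j}|w_{c,j}|$, where the $\log\omega_{c,j}$ are independent $N(0,\sigma^2)$. Then the whole slope matrix almost surely traces a polygonal line. Its expected length in this norm is at most $n(k-1)k^2p^2(1+1/\sigma)/\gamma$.*

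By (a), plots of the $v_j$ do not reveal the exponential motion in Theorem 2. By (b), randomness drawn separately for each class prevents that motion.

### 4.2. Two classes

Let $V(s)$ be the minimum in (2.1). A linear piece of $V$ with slope $-\lambda$ corresponds to the solutions of (2.2) at $\lambda$.

**Theorem 5.** *Let $k=2$ in the Gaussian model. Consider the linear pieces of $V$ that have slope at most $-\gamma$ and meet $(\gamma,\infty)$. Almost surely, $\hat w(s)$ is unique and linear on each of them. Their expected number is at most $C(n+p)^9/(\gamma\sigma)^3$.*

The pieces in Theorem 2 lie in this range with $\gamma=1/2$. The two theorems therefore separate binary from multi-category classification under the same noise model.

## 5. Conclusions

Inverse polynomial noise in the data does not guarantee a short L1MSVM path or tractable tuning. Any bound on the number of joints that is polynomial in $n$, $p$ and $1/\sigma$ must have degree growing at least linearly in $k$.

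Our samples are specially constructed, so they do not dispute the behavior that Wang and Shen observed on their data. The permitted perturbation also shrinks polynomially with the problem size. We make no claim for a fixed noise level as $k\to\infty$. It remains open whether the expected number of joints is polynomial for each fixed $k\ge3$.

## Appendix

We first record the optimality conditions.

**Lemma 1.** *Suppose that $\sum_c\theta_c=0$, $\sum_c\|w_c\|_1=s$, and no slope is zero. Let $\lambda>0$. For $c\neq y_i$, let $\alpha_{ic}\in[0,1]$ equal $1$ when $x_i^T\theta_c+1>0$ and equal $0$ when $x_i^T\theta_c+1<0$. If*
$$\sum_{i:y_i\ne c}\alpha_{ic}x_i+\lambda(0,\operatorname{sign}w_c) \tag{A.1}$$
*does not depend on $c$, then $\theta$ solves (2.1) and (2.2). It is the only solution of (2.1) if the equations*
$$\sum_c\Delta_c=0,\qquad \sum_c(0,\operatorname{sign}w_c)^T\Delta_c=0,\qquad x_i^T\Delta_c=0\ \text{ whenever }0<\alpha_{ic}<1 \tag{A.2}$$
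*imply $\Delta=0$.*

*Proof.* The vectors (A.1) form a subgradient orthogonal to the zero-sum subspace, which proves optimality. If (2.1) has another solution, convexity gives one of the form $\theta+\Delta$, $\Delta\neq0$, with the same slope signs. It also solves (2.2), has norm $s$, and makes the subgradient inequality of every hinge term an equality. This yields (A.2). ∎

**Proof of Theorem 1.** A tilde marks a perturbed quantity. We write $O(\delta)$ for a quantity bounded by $L^C\delta$, where $C$ is fixed before $\delta$ is chosen. An $O(\delta)$ change in a matrix whose inverse is bounded by $L^C$ changes that inverse by $O(\delta)$.

*Perturbed coordinates.* The anchor and the coordinate points form a basis of $\mathbb R^{p+1}$ with inverse bounded by $L^C$. Define $\Theta(\xi)$ by
$$\tilde x_\circ^T\Theta(\xi)+1=0,\qquad \tilde x[a]^T\Theta(\xi)+1=-h\xi_a\quad\text{for all }a .$$
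On each $\Omega_t$ we have $\Theta(\xi)=(-1,Q\xi)+O(\delta)$. For a rule $R$, define the affine function $\tilde R$ by $\tilde x[R]^T\Theta(\xi)+1=-h\tilde R(\xi)$. Its coefficients differ from those of $R$ by $O(\delta)$. Expanding in the basis gives the exact identity
$$\tilde x[R]=\sum_a(\partial_a\tilde R)\,\tilde x[a]+\kappa_R\,\tilde x_\circ,\qquad |\kappa_R|\le L^C. \tag{A.3}$$

*Classes $A$ and $B$.* For $\pi\in[0,6]^p$ with $\pi_{o^0}=1$, put $x_\pi=\sum_a\pi_ax[a]$. Let $H_\pi$ be the square matrix of order $2p+2$ with rows
$$(x,0)\ \text{ for pins }x\text{ of }A,\qquad (0,x)\ \text{ for pins }x\text{ of }B,\qquad (x_\circ,x_\circ),\quad(\iota,\iota),\quad(x_\pi,x_\pi).$$
A vector annihilated by the pin rows has the form
$$\Delta_A=a_1(k,-W_A)+a_3(0,Qe_{o^0}),\qquad \Delta_B=a_2(k,-W_B).$$
The last three rows give, successively, $k(a_1+a_2)=0$, $4pa_1=0$ and $ha_3=0$. So $H_\pi$ is invertible. The same elimination with a general right side gives $\|H_\pi^{-1}\|\le L^C$, uniformly in $\pi$.

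For $|\tau|\le1$ and $|\rho|\le1/4$, determine $\theta_A,\theta_B$ as follows. Require $\tilde x^T\theta_c+1=0$ for each pin of $c$. Writing $\theta_F=-\theta_A-\theta_B$, require also
$$\tilde x_\circ^T\theta_F+K+1=0,\qquad 2\iota^T\theta_F=s(\tau),\qquad \tilde x[o^0]^T\theta_F+K+1=h(2+\rho).$$
Up to row signs, this system has matrix $\tilde H_\pi$ with $\pi=e_{o^0}$. Put $\beta_A=(2+\tau)/4$ and $\beta_B=(2-\tau)/4$. Substitution in the unperturbed system shows that
$$\theta_A=\big(k\beta_A-1,\,-\beta_AQE(2,\rho/\beta_A)\big)+O(\delta),\qquad \theta_B=(k\beta_B-1,\,-\beta_BW_B)+O(\delta). \tag{A.4}$$
Define $\tilde E(\tau,\rho)$ by $\tilde x[a]^T\theta_F+K+1=-h\tilde E_a$. It is affine in $(\tau,\rho)$ and equals $E(\tau,\rho)+O(\delta)$. If $\theta_t=\Theta(\xi_t)$ for the chain classes, the zero-sum constraint is exactly
$$\sum_t\xi_t=\tilde E(\tau,\rho). \tag{A.5}$$

*The candidate solution.* Fix $\tau$ and set $z_0=\tau\mathbf 1$. Take as unknowns
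$$z_1,\dots,z_K\in[-7/4,7/4]^r,\qquad \rho=\rho_0,\rho_1,\dots,\rho_K\in[-1/20,1/20].$$
Let $\xi_t$ be supported on $S_t$, with $u^{t+1}=2\cdot\mathbf 1-z_{t+1}$ and $o^{t+1}=1+\rho_{t+1}$. Equation (A.5) determines its remaining coordinates:
$$d^t=1+O(\delta),\qquad u^t=2\cdot\mathbf 1+z_t+O(\delta),\qquad o^t=-2-\rho_t+O(\delta).$$
Thus $\xi_t\in\Omega_t$. Put $F_{tj}=\min_m\tilde R_{tjm}(\xi_t)$. By (3.1),
$$|\rho_t+F_{t0}|\le\varepsilon L^C+O(\delta)\le1/20,$$
where this $C$ does not depend on the choice of $\varepsilon$. For $t<K$ and $j\ge1$, (3.1) also gives
$$z_{t+1,j}-(F_{tj}-F_{t0})/\varepsilon=T_{t,j}(z_t)+O(\delta). \tag{A.6}$$

Send $\rho_t$ to $\rho_t+F_{t0}$, and send $z_{t+1,j}$ to the left side of (A.6), truncated to $[-7/4,7/4]$. This is a continuous map of the box of unknowns into itself. By Brouwer's theorem it has a fixed point.

No truncation occurs at that point. Indeed, if $z_0,\dots,z_t$ begin an $\eta$-run, then (A.6) extends the run, and $\eta$-boundedness puts the untruncated value in $[-3/2,3/2]^r$. By induction,
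$$F_{tj}=0\ \text{ for all }t,j,\qquad z_{t+1}=T_t(z_t)+O(\delta). \tag{A.7}$$
Let $\theta$ be the resulting coefficients. Chain classes have positive slopes, and $A,B$ have negative slopes. Hence $\sum_c\|w_c\|_1=2\iota^T\theta_F=s(\tau)$.

*Prices.* For each $(t,j)$, select a rule attaining the minimum $F_{tj}=0$, and let $\nabla_{tj}$ be the gradient of its perturbed version. We construct numbers $\mu_{tj}>0$ and a positive vector $\pi$ such that
$$\pi=\sum_j\mu_{tj}\nabla_{tj}\quad\text{on }S_t,\qquad 0\le t\le K. \tag{A.8}$$

Start from $\mu_{K0}=1$ and work backwards. Given positive $\mu_{tj}$ with sum $m_t$, define $\pi$ on block $t$ by (A.8). From (3.1),
$$\pi_{d^t}/m_t\in[1,3],\qquad \pi_{u_i^t}/m_t\in[\varepsilon,2M\varepsilon],\qquad \pi_{o^t}/m_t=1+O(\delta).$$
For $t\geq1$, the equations (A.8) of class $t-1$ on the coordinates $(u^t,o^t)$ form a square system of order $r+1$. Its matrix is $\varepsilon(\Lambda+O(\delta))$, where
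$$\Lambda(a_0,\dots,a_r)=\Big(\Big(\frac{\sum_ja_j}{r+1}-a_i\Big)_{i=1}^r,\ \sum_ja_j\Big).$$
The inverse of $\Lambda$ sends $(u,o)$ to $a_i=o/(r+1)-u_i$ for $i\ge1$, and $a_0=o/(r+1)+\sum_iu_i$. Consequently,
$$\Big|\frac{\varepsilon\mu_{t-1,j}}{m_t}-\frac1{r+1}\Big|\le2rM\varepsilon+O(\delta)\le\frac1{2(r+1)} .$$
The new multipliers are positive, and $m_t\le2\varepsilon m_{t-1}$. This completes the recursion. Rescale so that $\pi_{o^0}=1$. Then all $m_t\le2$ and $\pi\in(0,6]^p$.

Outside $S_t$, every $\nabla_{tj}$ is negative. Hence
$$\nu_{ta}=\pi_a-\sum_j\mu_{tj}\nabla_{tj,a}\in(0,L^C),\qquad a\notin S_t .$$
Write $\tilde x_{tj}$ for the selected rule points. By (A.3) and (A.8),
$$\sum_j\mu_{tj}\tilde x_{tj}+\sum_{a\notin S_t}\nu_{ta}\tilde x[a]=\tilde x_\pi+\kappa_t\tilde x_\circ,\qquad|\kappa_t|\le L^C. \tag{A.9}$$
No point on the left has label $t$. The vector $\tilde x_\pi$ is exactly the same for every chain class.

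*Optimality.* The signs of $\tilde x_i^T\theta_c+1$, for $y_i\ne c$, are as follows.

- For a chain class $t$, the value is positive at all pins and at the ballast of $A$ and $B$. By (3.3), it is negative at the ballast of the other chain classes.
- For a chain class $t$, the value is nonpositive at every inner point not labelled $t$. For coordinate points this follows from $\xi_t\in\Omega_t$. For rules it follows from (A.7) and (3.2), since the rules of stage $t-1$ have label $t$. The value is zero at the anchor and at all points on the left of (A.9).
- For $c\in\{A,B\}$, the value is zero at the pins of $c$. Every other row not labelled $c$ has unperturbed input norm at most $1/20$, so by (A.4) its value is at least $1/2-O(\delta)$.

Each strict inequality used here has slack at least $L^{-C}$ before $O(\delta)$ errors are included.

Introduce unknowns $\nu,\lambda,\mu$, and a multiplier $\alpha_i$ for each pin in the class that it pins. For class $t$, give the points on the left of (A.9) the multipliers $\mu\mu_{tj}$ and $\mu\nu_{ta}$. Give the anchor $\nu-\mu\kappa_t$, and give the other inner points zero. The vector (A.1) is then
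$$\tilde\Pi_A+\tilde\Pi_B+\tilde U_A+\tilde U_B+\nu\tilde x_\circ+\mu\tilde x_\pi+\lambda\iota$$
for every chain class. It agrees with (A.1) for $c=A,B$ exactly when
$$\sum_{\text{pins of }c}\alpha_i\tilde x_i-\nu\tilde x_\circ-2\lambda\iota-\mu\tilde x_\pi=\tilde\Pi_A+\tilde\Pi_B-\tilde\Gamma_c+\tilde U_c-\sum_t\tilde U_t . \tag{A.10}$$
This system has matrix $\tilde H_\pi^T$ in the unknowns $(\alpha,-\nu,-2\lambda,-\mu)$.

For unperturbed data and $\pi=e_{o^0}$, (3.4) shows that its solution is
$$\alpha_i=\alpha_c^\circ,\qquad \nu=\tfrac12-\mu^\circ,\qquad\lambda=1,\qquad\mu=\mu^\circ .$$
Replacing $e_{o^0}$ by the actual $\pi$ changes the solution by at most $\mu^\circ L^C$, with $C$ independent of the choice of $\mu^\circ$. It does not change $\mu$. To see this, take the inner product of the system with $((0,Qe_{o^0}),0)$. This vector annihilates all rows of $H_\pi$ except the last, where it gives $-h$ for every admissible $\pi$.

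The perturbation causes a further change of $O(\delta)$. Choosing $\mu^\circ$ and then $\delta$ small, we obtain
$$0<\alpha_i<1,\qquad \nu\in[\tfrac14,\tfrac34],\qquad \lambda\in[\tfrac12,2],\qquad \mu\in[\mu^\circ/2,2\mu^\circ].$$
All of $\mu\mu_{tj}$, $\mu\nu_{ta}$ and $\nu-\mu\kappa_t$ then lie in $(0,1)$. Lemma 1 proves optimality.

*Uniqueness.* Let $\Delta$ satisfy (A.2). For each chain class, $\tilde x_\circ^T\Delta_t=0$, and (A.9) gives $\tilde x_\pi^T\Delta_t=0$. The first two equations of (A.2) give $\iota^T(\Delta_A+\Delta_B)=0$. Together with the pin equations, these imply $\tilde H_\pi(\Delta_A,\Delta_B)=0$. Hence $\Delta_A=\Delta_B=0$.

Define $\zeta_t$ by $\tilde x[a]^T\Delta_t=-h\zeta_{t,a}$. Then $\zeta_t$ is supported on $S_t$, $\nabla_{tj}^T\zeta_t=0$ for all $j$, and $\sum_t\zeta_t=0$. Suppose that $\zeta_c=0$ for all $c<t$. No later class uses block $t$, so that block of $\zeta_t$ vanishes. If $t<K$, its remaining coordinates vanish because $\Lambda+O(\delta)$ is invertible. By induction every $\zeta_t$ is zero, so $\Delta=0$. This proves (a).

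*Reading the run.* Define $z_t(s)$ as the $u^t$-part of $Q^{-1}\hat w_t(s)$, minus $2\cdot\mathbf 1$. It equals $z_t+O(\delta)$. The maps $T_t$ are $L^C$-Lipschitz, so (A.7) proves (b).

For (c), take $x^*=(1,Q^{-T}\nabla\chi)$, where
$$\chi(\xi)=2\sum_td^t+(u_1^K-2d^K-2d^{K-1})/40 .$$
By the formula for $Q^{-1}$, the form $\sum_td^t$ has coefficient $L_1$-norm at most $0.3$ as a function of $w$, and each coordinate form has norm at most $2.1$. Thus the input of $x^*$ has norm less than one.

Up to $O(\delta)$, the value $x^{*T}\theta_c+1$ is $2+z_{K,1}/40$ for class $K$, $2-z_{K,1}/40$ for class $K-1$, and $2$ for the other chain classes. For $c=A,B$ it is $\beta_c(1-K)\le0$. This proves (c).

Finally, Steps 1–4 use only explicit rational formulas of polynomial size, which gives the computational claim. ∎

**Proof of Theorem 2.** Let $T$ take the value $(-1)^i$ at $-1/2+i/q$, $0\le i\le q$. Let it be linear between these points and constant on each side of $[-1/2,1/2]$. Separating its convex and concave kinks writes $T=g_1-g_0$ with $q+3$ affine pieces in total and coefficients $O(q^2)$. Take $r=1$, $K=k-3$, $\eta=1/4$ and $T_t=T$. This program is $\eta$-bounded, so Theorem 1 applies and gives the stated sizes.

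Call a closed subinterval of $I$ a *crossing* for $z_t$ if $z_t\le-1/2$ at one endpoint and $z_t\ge1/2$ at the other. The interval $I$ is a crossing for $z_0$.

Consider a crossing for $z_t$ and one of the $q$ intervals $[-1/2+(i-1)/q,-1/2+i/q]$. By continuity, the crossing has a subinterval on which $z_t$ passes from one end of this interval to the other, staying strictly between them in the interior. That subinterval is a crossing for $z_{t+1}$. The $q$ subintervals so obtained have disjoint interiors.

Hence $z_K$ has $q^K$ crossings with disjoint interiors. Theorem 1(c) gives the label changes. Each crossing contains a zero of $z_K$. Zeros from different crossings cannot lie on one linear piece, because a point with $|z_K|\ge1/2$ separates them. There are therefore at least $q^K$ pieces. ∎

**Proof of Theorem 3.** Let the formula have $n_1$ variables and $n_2$ clauses. Use the coordinates $(c,y,b_1,\dots,b_{n_1})$, depth $K=n_1+n_2+1$, and $\eta=1/(100K)$. The program has the following steps. Coordinates not mentioned in a step are copied.

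1. For $i=1,\dots,n_1$, simultaneously set $b_i\leftarrow y$, $y\leftarrow\min(1,4|y|-1)$ and $c\leftarrow1$.
2. For each clause, set $c\leftarrow\min(c,g)$, where $g$ is the largest of its three literal values $\pm b_i$.
3. Set $c\leftarrow c-1/20$.

In each step, all coordinates except possibly one are affine. That one is a difference of convex functions with boundedly many pieces; for example, $\min(c,g)=c+g-\max(c,g)$. Taking the subtracted function as $g_{t0}$ puts the step in the form of Section 2.2. Every $\eta$-run is bounded by $1+1/20+(K+1)\eta<3/2$. Apply Theorem 1, and give $x^*$ the validation label $K$.

Suppose the formula is unsatisfiable. In any run, the signs of the $b_i$ after the first $n_1$ steps falsify some clause, with zeros assigned either sign. All three literal values of that clause are then nonpositive. The final $c$ is therefore at most $K\eta-1/20=-1/25$. Every $s\in I$ misclassifies $x^*$.

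Suppose instead that the formula has a satisfying assignment. Let $y_i$ be the value of $y$ after $i$ steps. Its update is the map $T$ of the preceding proof with $q=2$. Choose nested crossings on which each $y_{i-1}$ lies in $[0,1/2]$ or $[-1/2,0]$, according to the value assigned to variable $i$. In the last crossing, choose $s$ with $y_{n_1}=0$.

Then $|y_i|\le1/2$ for $0\le i\le n_1$, which forces $|y_{i-1}|\ge1/8-\eta/4$. The $b_i$ thus record the satisfying assignment, and the final $c$ is at least
$$1/8-\eta/4-K\eta-1/20>1/25 .$$
This $s$ classifies $x^*$ correctly. ∎

Theorem 4 follows from a bound for randomly weighted penalties.

**Lemma 2.** *Let $\mathcal V\subset[0,\infty)\times[0,\infty)^m$ be finite, and suppose that*
$$F(\omega)=\min_{(l,v)\in\mathcal V}(l+\omega^Tv)\le F_0\qquad\text{for all }\omega\in(0,\infty)^m .$$
*Let the $\log\omega_j$ be independent, with continuously differentiable densities $f_j$ satisfying $\int|f_j'|\le\varphi$. As $\lambda$ ranges over $[\gamma,\infty)$, the convex hulls of the minimizing $v$ at $\lambda\omega$ almost surely form a polygonal line on which $\omega^Tv$ is strictly monotone. Its expected length in the norm $\sum_j\omega_j|v_j|$ is at most $m^2(1+\varphi)F_0/\gamma$.*

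*Proof.* The function $F$ is concave and piecewise affine. Almost surely, the ray through $\omega$ avoids the faces of codimension at least two in its subdivision, and crosses the faces of codimension one, or *walls*, transversally. At a wall, the minimizing vectors span the segment between the two adjacent gradients of $F$. Denote their difference by $\Delta$. Transversality means $\omega^T\Delta\ne0$, which proves the first assertion.

Use logarithmic coordinates $t$ for the argument of $F$. On a wall, put $a_j=e^{t_j}\Delta_j$. The wall is a smooth hypersurface with unit normal $\mathbf n=a/\|a\|_2$. Write $f=\prod_jf_j$ and $\lambda=e^u$. The area formula for $(t,u)\mapsto t-u\mathbf 1$ expresses the expected length as
$$\int_{\log\gamma}^\infty e^{-u}\int_{\text{walls}}\|a\|_1\,|\mathbf 1^T\mathbf n|\,f(t-u\mathbf 1)\,dA(t)\,du .$$
By the Cauchy–Schwarz inequality, $\|a\|_1|\mathbf 1^T\mathbf n|\le m\sum_j|a_j||\mathbf n_j|$.

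Evaluate the $j$th resulting surface integral along lines parallel to the $j$th axis. On almost every such line, $y=e^{t_j}(\partial_jF)(e^t)$ lies in $[0,F_0]$. It satisfies $y'=y$ between walls and, by concavity, drops by $|a_j|$ at each wall. Integration by parts gives
$$\sum_{\text{walls}}|a_j|f_j(t_j-u)=\int y\,(f_j+f_j')(t_j-u)\,dt_j\le(1+\varphi)F_0 .$$
Integrate over the other coordinates, sum over $j$, and integrate over $u$. ∎

**Proof of Theorem 4.** For (b), consider the vectors that dominate $(\ell(\theta),(|w_{c,j}|))$ coordinatewise for some zero-sum $\theta$. They form a pointed polyhedron. Apply Lemma 2 to its vertices, with $m=kp$, $F_0=\ell(0)=n(k-1)$ and $\varphi\le1/\sigma$.

For (a), condition on the directions of the feature columns. Their Euclidean lengths $R_j$ remain independent. Normalizing the columns turns the penalty into $\sum_j\omega_jv_j'$, where $\omega_j=1/R_j$ and $\omega_jv_j'=v_j$. Lemma 2 applies in the same way, with $m=p$.

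It remains to bound $\varphi$. For one column, $\log R$ has conditional density proportional to $R^n\exp\{-(R-a)^2/(2\sigma^2)\}$, for some $|a|\le\sqrt n$. Its score is $S=n-R(R-a)/\sigma^2$. From $\mathbb ES=0$ we get $\mathbb ER^2\le2n\sigma^2+a^2$. Integration by parts then gives
$$\mathbb ES^2=n+\mathbb ER^2/\sigma^2\le4n/\sigma^2 .$$
Thus $\int|f_j'|=\mathbb E|S|\le2\sqrt n/\sigma$. ∎

**Proof of Theorem 5.** We show that a constant fraction of the expected number of pieces are long, and then use Theorem 4. Counting edges through their lengths follows Kelner and Spielman (2006) and Dadush and Huiberts (2018).

Write $\theta_1=-\theta_2=(b,w)$ and $(a_{i0},a_i)=\pm x_i$, with signs chosen so that
$$\ell=\sum_i[1-a_{i0}b-a_i^Tw]_+,\qquad s=2\|w\|_1 .$$
The *pattern* of $(b,w)$ consists of $\varsigma=\operatorname{sign}w$ and the signs $\chi_i=\operatorname{sign}(a_{i0}b+a_i^Tw-1)$. There are at most $3^{n+p}$ patterns.

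*Patterns and pieces.* Each convex summand in (2.2) is affine on the solution set. The pattern is therefore constant on the relative interior of that set. Conversely, the objective is affine on the relatively open cell with this pattern, so the solution set is the closure of the cell. If $\|w\|_1$ is not constant there, the cell determines $\lambda$. Distinct pieces thus have distinct patterns.

By Lemma 2, almost surely each $|w_j|$ is an affine function of $s$ on a piece. Since the signs are fixed, $w$ is unique and linear there.

*Lengthening a piece.* Fix a pattern $P$ with $\varsigma\ne0$. Let $\mathcal E_P$ be the event that it belongs to a piece counted in the theorem. Let $\mathcal K$ be the event that all feature entries have absolute value at most $M_0=1+4\sqrt{n+p}$. Then $\Pr(\mathcal K^c)\le3^{-n-p}$.

Let $J$ be the support of $\varsigma$, and put $\beta=c_0\gamma\sigma^2/(n^2pM_0^2)$ for a small absolute constant $c_0$. Let $H$ be block diagonal, equal to $(1-\beta)\mathrm{Id}+\beta\varsigma\varsigma^T/|J|$ on $J$ and to $(1-\beta n/\gamma)^{-1}\mathrm{Id}$ off $J$. It is symmetric, and $H\varsigma=\varsigma$. Transform the data by
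$$\Psi_P:\ a_i\mapsto H^{-1}a_i+\beta\chi_i\varsigma .$$
This invertible affine map depends only on $P$. Its determinant is at least $(1-\beta n/\gamma)^{np}$. On $\mathcal K$, it moves each entry by at most $C\beta nM_0/\gamma$. Comparing Gaussian densities gives, for small $c_0$,
$$\Pr\{\Psi_P(\mathcal E_P\cap\mathcal K)\}\ge\tfrac12\Pr(\mathcal E_P\cap\mathcal K). \tag{A.11}$$

On $\mathcal E_P\cap\mathcal K$, take $(b,w)$ in the cell with $\|w\|_1>\gamma/2$. For the transformed data, $(b,Hw)$ has the same pattern and the same slope norm. Its nonzero slopes and nonzero residuals all have magnitude at least $\beta\gamma/(2p)$.

Every solvable linear program has a strictly complementary optimal primal-dual pair (Goldman and Tucker (1956)). For the original data, this gives multipliers $\alpha_i$ equal to $1$ when $\chi_i=-1$, equal to $0$ when $\chi_i=1$, and in $(0,1)$ when $\chi_i=0$. They satisfy $\sum_i\alpha_ia_{i0}=0$. The vector $\sum_i\alpha_ia_i$ equals $2\lambda\varsigma$ on $J$, and its entries off $J$ have magnitude below $2\lambda$.

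After the transformation, the same multipliers satisfy these conditions with
$$2\lambda'=2\lambda-\beta\,\#\{i:\chi_i=-1\}\ge\gamma .$$
Off $J$ this uses $2\lambda(1-\beta n/\gamma)\le2\lambda'$. Hence the new solution set at $\lambda'$ is exactly the closure of the new cell with pattern $P$.

The old cell has a direction $(\Delta_0,\Delta)$ with $\varsigma^T\Delta\ne0$. Then $(\Delta_0,H\Delta)$ is such a direction for the new cell. Normalize it so that $\|H\Delta\|_1=1$. The new feature entries are bounded by $2M_0$. If some $\chi_i=0$, its margin equation gives $|\Delta_0|\le4M_0$. Otherwise we may take $\Delta_0=0$. Each residual therefore changes at rate at most $10M_0$. The new piece has length at least $\beta\gamma/(40pM_0)$.

*Counting.* Sum (A.11) over the patterns, and apply Theorem 4(a) with $\gamma/2$. The expected number of pieces is at most
$$1+2\cdot\frac{40pM_0}{\beta\gamma}\cdot\frac{2np^2(1+2\sqrt n/\sigma)}{\gamma}\le\frac{C(n+p)^9}{(\gamma\sigma)^3}.\qquad∎$$
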